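# Sharp asymptotic bounds for the Wald test under stationary two-arm designs with an allocation floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two treatments with the same response distribution are allocated by a response adaptive policy whose randomization probabilities lie in $[\gamma,1-\gamma]$ and do not depend on the final sample size. When the probability is an almost everywhere continuous function of the current Wald statistic and the responses have finite variance, the statistic is shown to converge in distribution, even though the allocation proportion generally has a random limit. The limiting density is at most $\kappa=1/\{2\sqrt{\gamma(1-\gamma)}\}$ times the standard normal density. This constant and an explicit lower one are sharp as the nominal level tends to zero. Multiplying the usual $p$-value by $\kappa$, which is 1.155 for $\gamma=0.25$, thus gives an asymptotically valid test under all such policies, including $\varepsilon$-greedy allocation. For a one-parameter natural exponential family, the same two constants bound the type I error rate of an arbitrary policy with this floor, for almost every parameter value and on logarithmic average over sample sizes. Neither qualification can be removed.

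*MSC:* 62L05, 62F05, 60F05

*Keywords:* Information time; Response adaptive design; Restricted randomization; Type I error rate; Wald test

## 1. Introduction

A clinical trial has to serve the subjects enrolled in it and also support a reliable conclusion for later patients. Response adaptive designs (RADs) pursue the first aim by tilting the randomization towards the treatment that appears better. A common safeguard for the second is a floor, which keeps every allocation probability between $\gamma$ and $1-\gamma$ (Cheng and Berry (2007); Wathen and Thall (2017)). Yi and Wang (2023) studied this class under the average reward criterion. Their Markov decision process (MDP) procedure gives probability $1-\gamma$ to the leading treatment unless the lead is small.

Their simulations have an unexplained feature. For equal binary treatments and $\gamma=0.25$, the standard deviation of the allocation proportion is between 0.134 and 0.157, roughly three to four times its value under complete randomization. Yet the ordinary 5% Wald test rejects at rates between 0.047 and 0.052. The standard justification of this test requires the allocation proportion to settle at a constant (Melfi and Page (2000)). We ask how much protection the floor gives when the proportion does not settle.

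The Wald test is known to fail under some RADs. Zhang et al. (2020) proved that its statistic is not asymptotically normal for equal arms in batched experiments, even with clipped probabilities. They and Hadad et al. (2021) restore normality by reweighting the data, while Chen and Andrews (2023) condition on the design. Proschan and Hunsberger (1995) and Graf and Bauer (2011) computed the largest inflation of the level in two-stage trials. For fully sequential allocation, Kuang and Wager (2024) obtained diffusion limits for continuous sampling functions and left aside rules with sharp cutoffs, such as $\varepsilon$-greedy. The closest limit theorem is due to Han (2026). For Thompson sampling with tied arms, he identified the limit as the invariant law of a diffusion in logarithmic time, and obtained quantiles by simulation. None of these results bounds the ratio of the true to the nominal level uniformly over levels and policies.

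We determine the best such bound, $\kappa=1/\{2\sqrt{\gamma(1-\gamma)}\}$, for two-arm policies that have floor $\gamma$ and are driven by the Wald statistic. The bound is asymptotic and concerns identical response distributions with finite variance. The allocation function may be discontinuous. For exponential families we extend the bound to every policy with floor $\gamma$, in a long-run average sense and outside a null set of parameter values.

Our starting point is the observation of Robbins and Siegmund (1974) that, for normal responses and location invariant allocation, the score for the treatment difference is a Brownian motion observed in information time. We show that randomization with a floor limits how slowly this clock can run relative to the sample size, and that this speed limit bounds the null density. The extension to arbitrary policies borrows logarithmic averaging from the almost sure central limit theorem (Brosamler (1988); Schatte (1988)). Its exceptional set is analogous to that in Le Cam's (1953) theorem on superefficiency.

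Section 2 sets up the model. Section 3 treats stationary policies and gives the corrected test, and Section 4 treats general policies. Section 5 reports numerical values and Section 6 concludes. The longer proofs are in the appendices.

## 2. The allocation model and the information process

Let $\delta_i=1$ if subject $i$ receives treatment A and $\delta_i=0$ if the subject receives B. Let $Y_i$ be the response, and let $\mathcal F_n$ be generated by the first $n$ allocations and responses. Fix $0<\gamma<1/2$ and put $J=[\gamma,1-\gamma]$. A policy is a single infinite sequence of rules $\pi_{n+1}=P(\delta_{n+1}=1\mid\mathcal F_n)$, so it does not depend on the sample size at which the test is performed. The class $\Pi$ consists of the policies with all $\pi_n\in J$.

We work under the hypothesis $H_0$ that both treatments have the same response distribution, with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Then $Y_{n+1}$ has this distribution and is independent of $(\mathcal F_n,\delta_{n+1})$. We write $\phi$ and $\Phi$ for the standard normal density and distribution, and $\bar\Phi=1-\Phi$.

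After $n$ subjects, let $N_A,N_B$ be the group sizes, $\bar Y_A,\bar Y_B$ the group means, $\bar Y_n$ the pooled mean, and $x_n=N_A/n$. By the martingale strong law, the distance from $x_n$ to $J$ tends to zero almost surely (a.s.). The Wald statistic is
$$Z_n=\frac{\bar Y_A-\bar Y_B}{\sqrt{\hat\sigma_A^2/N_A+\hat\sigma_B^2/N_B}},$$
where $\hat\sigma_A^2,\hat\sigma_B^2$ are any estimators converging a.s. to $\sigma^2$. Statistics may be given arbitrary finite values while they are undefined. Put
$$I_n=nx_n(1-x_n),\qquad M_n=\sum_{i\le n}(\delta_i-x_n)Y_i=I_n(\bar Y_A-\bar Y_B),\qquad T_n=M_n/\sqrt{I_n}.$$
Then $Z_n=\{1+o(1)\}T_n/\sigma$ a.s. The updating formulas for sample covariances give
$$M_{n+1}-M_n=\tfrac n{n+1}(\delta_{n+1}-x_n)(Y_{n+1}-\bar Y_n),\qquad I_{n+1}-I_n=\tfrac n{n+1}(\delta_{n+1}-x_n)^2. \tag{1}$$

Define
$$v(x,p)=(p-x)^2+p(1-p),\qquad \lambda(x,p)=\frac{v(x,p)}{x(1-x)}=p\,\frac{1-x}{x}+(1-p)\frac{x}{1-x}.$$
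By (1), $\lambda(x_n,\pi_{n+1})$ is, to first order, the expected growth of $\log I_n$ per unit of $\log n$. For $x,p\in J$,
$$\kappa_0:=\frac{\gamma(1-\gamma)}{1-3\gamma(1-\gamma)}\le\frac1{\lambda(x,p)}\le\frac1{2\sqrt{p(1-p)}}\le\kappa:=\frac1{2\sqrt{\gamma(1-\gamma)}}. \tag{2}$$
The middle inequality compares arithmetic and geometric means. The first holds because $\lambda$ is convex in each argument and so is largest at a corner of $J^2$. We also use the identity
$$v(x,p)=x(1-x)+(1-2x)(p-x). \tag{3}$$

Let $g:\mathbb R\to J$ be Borel and continuous almost everywhere (a.e.). We call $\pi\in\Pi$ *stationary with allocation function $g$* if
$$\pi_{n+1}=g(Z_n+e_n)+e_n',$$
where $e_n,e_n'\to0$ in probability under $H_0$. The error terms allow a burn-in and adjusted estimators. Clipped Thompson sampling with a normal working model, variance $\sigma^2$ and flat priors has $g=\min\{1-\gamma,\max(\gamma,\Phi)\}$. The $\varepsilon$-greedy rule has $g=g^*$, where $g^*(z)$ is $\gamma$, $1/2$ or $1-\gamma$ according as $z<0$, $z=0$ or $z>0$.

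The MDP procedure of Yi and Wang (2023) for binary responses also has $g=g^*$ when its thresholds $\zeta$ and $\eta$ are zero. Indeed, its iterated value is linear in the estimates on each side of a tie, and an updated estimate has predictive mean equal to the current estimate. The look-ahead terms therefore cancel unless the estimated difference is $O(1/n)$. With fixed positive thresholds the procedure eventually uses a fair coin under $H_0$, and $g\equiv1/2$.

## 3. The stationary policy and the limiting null distribution

This section describes the trial in logarithmic information time and then returns to the scale of the sample size. Let $\xi(\tau)$, $\tau\in\mathbb R$, be the stationary Ornstein–Uhlenbeck process with mean zero and covariance $e^{-|\tau-\tau'|/2}$. Consider the equation
$$\chi'(\tau)=\frac{g(\xi(\tau))-\chi(\tau)}{\lambda\{\chi(\tau),g(\xi(\tau))\}}. \tag{4}$$

**Lemma 3.1.** *Almost surely, (4) has exactly one locally absolutely continuous solution $\chi:\mathbb R\to J$. It is the limit, as $u\to-\infty$, of the solutions started anywhere in $J$ at time $u$. In particular $(\xi,\chi)$ is stationary.*

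By (3) and (4), the function $\tau-\log\{\chi(1-\chi)\}$ has derivative $1/\lambda$. Hence for each $t>0$ there is a unique $\tau_t$ with $e^{\tau_t}=t\chi(\tau_t)\{1-\chi(\tau_t)\}$, and
$$\frac{dt}{t}=\frac{d\tau}{\lambda},\qquad|\tau_t-\log t|\le-\log\{\gamma(1-\gamma)\}. \tag{5}$$

**Lemma 3.2.** *Under $H_0$ and a stationary policy with allocation function $g$, $(Z_{\lfloor nt\rfloor},x_{\lfloor nt\rfloor})$ converges in distribution to $(\xi(\tau_t),\chi(\tau_t))$ for every $t>0$.*

The lemmas are proved in Appendices A and B. Write $\xi_0=\xi(0)$ and $\chi_0=\chi(0)$.

**Theorem 3.3.** *Assume $H_0$, and let $\pi\in\Pi$ be stationary with allocation function $g$.*

*(1) $(Z_n,x_n)$ converges in distribution to a pair $(Z,X)$ whose law depends only on $g$. For bounded Borel $H$,*
$$E\,H(Z,X)=E\left[\frac{H(\xi_0,\chi_0)}{\lambda\{\chi_0,g(\xi_0)\}}\right].$$

*(2) $Z$ has a density $f_g$ satisfying*
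$$\kappa_0\,\phi(z)\le f_g(z)\le\frac{\phi(z)}{2\sqrt{g(z)\{1-g(z)\}}}\le\kappa\,\phi(z).$$

*(3) $X$ is constant if and only if $g$ is a.e. constant.*

*(4) Both constants are sharp. As $c\to\infty$,*
$$\sup_g\frac{P(Z>c)}{\bar\Phi(c)}\to\kappa,\qquad\inf_g\frac{P(Z>c)}{\bar\Phi(c)}\to\kappa_0.$$

*Proof.* (1) Lemma 3.2 with $t=1$ gives the convergence. Since $\lfloor nt\rfloor\to\infty$, it also shows that $(\xi(\tau_t),\chi(\tau_t))$ has the law of $(Z,X)$ for every $t$. By (5),
$$\int_1^R H\{\xi(\tau_t),\chi(\tau_t)\}\frac{dt}t=\int_0^{\log R}\frac{H(\xi,\chi)}{\lambda\{\chi,g(\xi)\}}\,d\tau+O(1),$$
with a nonrandom bound on the remainder. Take expectations, divide by $\log R$ and let $R\to\infty$.

(2) By part (1), $Z$ has density
$$f_g(z)=\phi(z)\,E\big[1/\lambda\{\chi_0,g(z)\}\mid\xi_0=z\big], \tag{6}$$
and the inequalities in (2) apply.

(3) By part (1), $X$ is constant exactly when $\chi_0$ is. By stationarity and continuity, this means that a fixed constant solves (4). That happens exactly when $g$ equals the constant a.e.

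(4) Fix $p_0\in J$. Let $g$ equal $\gamma$ on $(-\infty,-c)$, $p_0$ on $[-c,c]$ and $1-\gamma$ on $(c,\infty)$. By (2) and (4), $u=|\chi-p_0|$ satisfies $u'\le-\kappa_0u+(\kappa+1)1\{|\xi|>c\}$ a.e. Therefore
$$|\chi_0-p_0|\le(\kappa+1)\int_0^\infty e^{-\kappa_0r}\,1\{|\xi(-r)|>c\}\,dr.$$
For $r>0$ the pair $(\xi(-r),\xi_0)$ is normal with correlation in $(0,1)$, so $P\{|\xi(-r)|>c\mid\xi_0>c\}\to0$. Dominated convergence gives $E(|\chi_0-p_0|\mid\xi_0>c)\to0$. By (6), $P(Z>c)/\bar\Phi(c)\to1/\lambda(p_0,1-\gamma)$. This limit is $\kappa_0$ for $p_0=\gamma$, and it is $\kappa$ for $p_0=\sqrt{1-\gamma}/(\sqrt\gamma+\sqrt{1-\gamma})$. Part (2) gives the reverse inequalities. ∎

The extremal rules in this proof have three levels, like the MDP procedure, and give probability $1-\gamma$ to a clearly better treatment. So requiring optimality under the average reward criterion does not improve the constants.

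Part (3) shows that the limiting proportion $1/2$ for equal treatments, stated in Theorem 3.3 of Yi and Wang (2023), does not carry over to their plug-in procedure with zero thresholds. For that rule some correction of the test is also necessary.

**Proposition 3.4.** *For $g=g^*$, $P(Z>c)>\bar\Phi(c)$ for all sufficiently large $c$.*

*Proof.* Put $p=1-\gamma$ and $b=p-1/2$. Condition on $\xi_0=z>0$, and let $-A$ be the last zero of $\xi$ before time 0. By reversibility, $\xi(-r)=e^{-r/2}\{z+\omega(e^r-1)\}$ for a Brownian motion $\omega$. Hence $A$ is distributed as $\log(1+z^2/U^2)$ with $U$ standard normal.

The path viewed backwards from $-A$ is independent of $A$ and symmetric in sign. Equation (4) is invariant under $(\xi,\chi)\mapsto(-\xi,1-\chi)$. Lemma 3.1 thus gives $E\{p-\chi(-A)\mid A\}=b$ for a.e. $z$.

On $(-A,0]$ we have $(p-\chi)'=-(p-\chi)/\lambda$, so
$$\{p-\chi(-A)\}e^{-\kappa A}\le p-\chi_0\le e^{-\kappa_0A}.$$
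Choose $A_0$ with $e^{-\kappa_0A_0}=b/2$. If $A\ge A_0$, then $2\chi_0-1\ge b$, and (3) with $v\le1$ gives
$$1/\lambda(\chi_0,p)-1=(2\chi_0-1)(p-\chi_0)/v(\chi_0,p)\ge b(p-\chi_0).$$
It follows from (6) that
$$f_g(z)/\phi(z)-1\ge b^2E(e^{-\kappa A};A\ge A_0)-P(A<A_0).$$
For large $z$, the event $1\le|U|\le2$ makes the first term at least a constant multiple of $z^{-2\kappa}$. The second term is exponentially small in $z^2$. So $f_g(z)>\phi(z)$ for a.e. large $z$. ∎

Theorem 3.3 gives the following test of $H_0$, whose asymptotic level is at most $\alpha$.

*Step 1.* Choose $\gamma$ and allocate by any stationary policy in $\Pi$.

*Step 2.* At the planned sample size, compute the usual one-sided or two-sided normal $p$-value from $Z_n$.

*Step 3.* Reject if this $p$-value is at most $2\sqrt{\gamma(1-\gamma)}\,\alpha$.

The analyst needs neither $g$ nor the sequence of allocation probabilities. By Theorem 3.3(4), no larger multiplier of $\alpha$ is valid for all such policies and all levels of the one-sided test.

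## 4. The general policy and the average type I error rate

We now let the policy use the history in any way, so $Z_n$ need not converge in distribution. Suppose that the common response density is $\exp\{\theta y-\Lambda(\theta)\}$ with respect to a fixed nondegenerate measure, where $\theta$ lies in an open interval $\Theta$. Binary and exponential responses are included.

By (1), the increments of $M_n$ have a drift proportional to $\bar Y_n-\mu$. The next lemma says that a policy can exploit this drift persistently only at a null set of parameter values.

**Lemma 4.1.** *Let $b_n$ be uniformly bounded $\mathcal F_n$-measurable statistics, not depending on $\theta$. For a.e. $\theta$,*
$$\sum_{n\le N}\frac{b_n(\bar Y_n-\mu)}{\sqrt n}=o(\log N)\qquad P_\theta\text{-a.s.}$$

*Proof.* Fix a compact subinterval of $\Theta$. Give $\theta$ a smooth prior density $w$ on it that is positive inside, vanishes at the ends and has $\int w'^2/w<\infty$. The allocation probabilities do not involve $\theta$, so the posterior density is proportional to $w(\theta)\exp[n\{\theta\bar Y_n-\Lambda(\theta)\}]$. Integrating its derivative, as in the proof of the van Trees inequality, shows that $m_n=E(\mu\mid\mathcal F_n)$ satisfies
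$$m_n-\bar Y_n=n^{-1}E(w'/w\mid\mathcal F_n).$$
Thus $\sum|m_n-\bar Y_n|/\sqrt n<\infty$ a.s. For $n\le k$, conditioning on $\mathcal F_k$ gives
$$|E\,b_nb_k(m_n-\mu)(m_k-\mu)|=|E\,b_nb_k(m_k-\mu)^2|\le C\,E(\bar Y_k-\mu)^2\le C'/k.$$
Consequently $\sum_{n\le N}b_n(m_n-\mu)/\sqrt n$ has second moment $O(\log N)$.

Chebyshev's inequality and the Borel–Cantelli lemma now give the assertion along $N_k=\lceil e^{k^2}\rceil$, a.s. under the joint law. By the law of the iterated logarithm, the absolute values of the terms between $N_k$ and $N_{k+1}$ sum to $O(k\sqrt{\log k})=o(\log N_k)$. Apply Fubini's theorem and exhaust $\Theta$ by compact intervals. ∎

**Theorem 4.2.** *Assume $H_0$ in the exponential family above, and let $\pi\in\Pi$ be arbitrary. For all $\theta$ outside a Lebesgue null set, which may depend on $\pi$, and all Borel sets $C$ with Lebesgue null boundary, the following hold.*

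*(1) $P_\theta$-almost surely,*
$$\frac1{\log N}\sum_{n\le N}\frac{\lambda(x_n,\pi_{n+1})}{n}\,1\{Z_n\in C\}\to\Phi(C).$$

*(2) Every limit point, as $N\to\infty$, of*
$$\frac1{\log N}\sum_{n\le N}\frac{P_\theta(Z_n\in C)}{n}$$
*lies in $[\kappa_0\Phi(C),\kappa\Phi(C)]$. In particular $\lim_nP_\theta(Z_n\in C)$ lies in this interval whenever it exists.*

The proof is given in Appendix C. The constants are sharp by Theorem 3.3(4). The next result, proved in Appendix D, shows that no finite upper constant survives if either the average or the null set is dropped.

**Proposition 4.3.** *Let $L>0$ and $\theta_0\in\Theta$. For all sufficiently large $c$:*

*(1) some $\pi\in\Pi$ has $\limsup_nP_\theta(Z_n>c)>L\bar\Phi(c)$ for every $\theta$;*

*(2) some $\pi\in\Pi$ has $\lim_nP_{\theta_0}(Z_n>c)>L\bar\Phi(c)$.*

## 5. Numerical studies

Table 1 evaluates Theorem 3.3 for a one-sided 5% test. The entries come from the formulas, without simulation.

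**Table 1.** Bounds on the limiting type I error rate of stationary policies at the critical value 1.645, and the corrected critical value.

| $\gamma$ | $\kappa_0$ | $\kappa$ | Lower bound | Upper bound | Corrected value |
|---|---|---|---|---|---|
| 0.35 | 0.717 | 1.048 | 0.0358 | 0.0524 | 1.668 |
| 0.25 | 0.429 | 1.155 | 0.0214 | 0.0577 | 1.714 |
| 0.20 | 0.308 | 1.250 | 0.0154 | 0.0625 | 1.751 |
| 0.10 | 0.123 | 1.667 | 0.0062 | 0.0833 | 1.881 |
| 0.05 | 0.055 | 2.294 | 0.0028 | 0.1147 | 2.018 |

Since $\kappa=\{1-(1-2\gamma)^2\}^{-1/2}$, the possible inflation is of second order in $1-2\gamma$. The gain in average reward over complete randomization is of first order.

The binary null rejection rates of Yi and Wang (2023) are 0.047–0.049 for $\gamma=0.35$ and 0.047–0.052 for $\gamma=0.25$, all within the tabulated intervals. This comparison is informal. Their fixed threshold $\zeta=0.05$ eventually produces a fair coin, but at their sample sizes it is only 0.5 to 0.7 standard errors. For exponential responses and $n=100$ they used the critical value 1.82, which exceeds 1.714. Table 1 should therefore not be read as a finite-sample guarantee.

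## 6. Conclusion

For two identical treatments, an allocation floor keeps the limiting density of the Wald statistic within sharp constant multiples of the normal density under every stationary policy. Convergence of the allocation proportion to a constant is not needed. In natural exponential families the same constants govern all policies with that floor, at almost every parameter value and on logarithmic average. Sharpness is established as the level tends to zero, and the best constant at a fixed level may be smaller. We have not treated unequal variances, more than two treatments or rates of convergence.

## Appendix A. Proof of Lemma 3.1

The right side of (4) is bounded by $\kappa$ and is uniformly Lipschitz in $\chi\in J$. Its flow maps $J$ into $J$ and is strictly increasing. Let $d(u,\tau)$ be the length of the image of $J$ under the flow from time $u$ to time $\tau$.

It suffices to show that $d(0,\tau)\to0$ a.s. as $\tau\to\infty$. By stationarity, $d(u,\tau)$ then tends to zero in probability as $u\to-\infty$. The images are nested, so the convergence is a.s., for all integers $\tau$ and hence for all $\tau$. Their intersections define the unique solution.

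If $g$ is a.e. constant, all solutions approach that constant at rate at least $\kappa_0$. Otherwise we use the splitting argument of Dubins and Freedman (1966). Take continuity points $z_1,z_2$ of $g$ with $g(z_1)=x^*-4\epsilon$ and $g(z_2)=x^*+4\epsilon$, where $\epsilon>0$. Choose neighbourhoods $V_1,V_2$ of them on which $g<x^*-3\epsilon$ and $g>x^*+3\epsilon$ respectively. Put $h=\epsilon/(2\kappa)$ and choose $l>2$ with $e^{-\kappa_0(l-2)}<\epsilon$.

Let $r_0$ be the first zero of $\xi$ after time 0, and let $r_k$ be its first zero after $r_{k-1}+l$. The flow maps $\Psi_k$ over the cycles $[r_{k-1},r_k]$ are independent and identically distributed. So are the cycle lengths, which have finite mean.

Measure time from the start of a cycle. With positive probability, $\xi$ stays in $V_1$ on $[1,l-h]$ and has a zero in $[l,l+h]$. Every solution is then below $x^*-2\epsilon$ at time $l-h$, and moves by at most $\epsilon$ in the rest of the cycle. So $\Psi_k(J)$ lies below $x^*$. Likewise it lies above $x^*$ with positive probability. Hence there is $q>0$ with $P\{y\in\Psi_k(J)\}\le1-q$ for all $y$.

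Put $J_k=\Psi_k\circ\cdots\circ\Psi_1(J)$. Conditioning on the injective map $\Psi_k$ gives
$$\sup_yP(y\in J_k)\le(1-q)\sup_yP(y\in J_{k-1}).$$
Integrating over $y$ yields $E|J_k|\le(1-q)^k$, so $|J_k|$ decays exponentially a.s. The cycle lengths are $o(k)$ a.s. By Gronwall's inequality, the expansion within cycle $k+1$ is at most $e^{o(k)}$. Thus $d(0,\tau)\to0$ a.s. ∎

## Appendix B. Proof of Lemma 3.2

Standardize so that $\mu=0$ and $\sigma=1$. For normal responses and an exactly location invariant rule, invariance removes the drift in (1), as in Robbins and Siegmund (1974). For other responses we must recover this invariance in the limit. The results from stochastic calculus used below are in Chapter 3 of Karatzas and Shreve (1991).

*Step 1: subsequential limits.* For any $\pi\in\Pi$, put
$$S_A^n(t)=n^{-1/2}\sum_{i\le nt}\delta_iY_i,\qquad S_B^n(t)=n^{-1/2}\sum_{i\le nt}(1-\delta_i)Y_i,\qquad s^n(t)=n^{-1}\sum_{i\le nt}\pi_i.$$
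The first two are orthogonal martingales with predictable variations $s^n$ and $\lfloor nt\rfloor/n-s^n$. Split $Y_i$ into a bounded centred part and a centred part of arbitrarily small variance. Apply Burkholder's fourth moment inequality to the first part and Doob's inequality to the second. This shows that the processes are tight with continuous limits, and that their squares are uniformly integrable at each $t$.

In any subsequential limit, $S_A$ and $S_B$ are therefore orthogonal continuous martingales with variations $s(t)$ and $t-s(t)$. Here $s(t)=\int_0^tp(u)\,du$ with $p$ adapted and $J$-valued. Also $n^{-1}\sum_{i\le nt}(\delta_i-\pi_i)\to0$ locally uniformly. Define
$$B=S_A+S_B,\quad x=s/t,\quad M=S_A-xB,\quad I=tx(1-x),\quad a=p-x,\quad v=v(x,p).$$
Then $B$ is a Brownian motion. Along the subsequence, $(T_{\lfloor nt\rfloor},x_{\lfloor nt\rfloor})$ converges in law to $(M/\sqrt I,x)$, locally uniformly on $(0,\infty)$. In particular $T_n$ is tight, so $Z_n-T_n\to0$ in probability.

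We have $x'=a/t$, and $I'=v$ by (3). The martingale $K=S_A-\int x\,dB$ satisfies
$$M(t)=K(t)-\int_0^t\frac{aB}{u}\,du,\qquad d\langle K\rangle=v\,dt,\qquad d\langle K,B\rangle=a\,dt. \tag{B.1}$$

Now use stationarity of the policy. The functions $g_k(z)=\sup_y\{g(y)-k|y-z|\}$ are Lipschitz and decrease to $g$ at its continuity points. We have
$$\pi_{i+1}\le g_k(T_i)+\min\{1,k|Z_i+e_i-T_i|\}+|e_i'|,$$
and the last two terms tend to zero in mean. Hence $p\le g_k(M/\sqrt I)$ a.e. Lower envelopes give the corresponding lower bounds. The semimartingale $M/\sqrt I$ has quadratic variation density $v/I>0$. By the occupation time formula it spends zero time at discontinuities of $g$. Thus
$$p=g(M/\sqrt I)\quad\text{for a.e. }t. \tag{B.2}$$

Call $(M,x,B)$ a *solution* if, in some filtration, $B$ is a Brownian motion, $x(t)=t^{-1}\int_0^tp$, and (B.1) and (B.2) hold for a continuous local martingale $K$ started at zero. In any solution, $x$ as a function of $\tau=\log I$ satisfies (4), with $M/\sqrt I$ in place of $\xi$.

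*Step 2: uniqueness after a positive time.* Fix $0<\epsilon<t_1$. We claim that the law of a solution on $[0,t_1]$ is determined by its law on $[0,\epsilon]$.

Let $\varrho=(1-a^2/v)^{1/2}$, so that $\gamma(1-\gamma)\le\varrho^2\le1$. The equation
$$dB=(a/v)\,dK+\varrho\,d\beta$$
defines a Brownian motion $\beta$ orthogonal to $K$. Put $G=aB/(tv)$ and
$$\frac{dQ}{dP}=\exp\Big(\int_\epsilon^{t_1}G\,dK-\tfrac12\int_\epsilon^{t_1}G^2v\,dt\Big).$$
Since $G^2v\le B^2/\epsilon^2$, Novikov's condition holds on short subintervals, and $Q$ is a probability. Under $Q$, on $[\epsilon,t_1]$, $M$ is a local martingale with $d\langle M\rangle=dI$, and $\beta$ is a Brownian motion orthogonal to it.

Extend both by independent Brownian motions after $t_1$, and apply Knight's theorem conditionally on the past at time $\epsilon$. It gives $M(t)=M(\epsilon)+\omega\{I(t)-I(\epsilon)\}$, where $\omega$ and the increments of $\beta$ are independent Brownian motions, independent of that past.

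Equation (4), started from $x(\epsilon)$, and the relation $t=I/\{x(1-x)\}$ now determine $(M,x)$ from $\omega$ and the past. The linear equation
$$dB=\frac av\,dM+\frac{a^2}{tv}B\,dt+\varrho\,d\beta$$
then determines $B$. So the law under $Q$ is determined. The same is true under $P$, because
$$\frac{dP}{dQ}=\exp\Big(-\int_\epsilon^{t_1} G\,dM-\tfrac12\int_\epsilon^{t_1} G^2v\,dt\Big)$$
is a functional of $(M,x,B)$.

*Step 3: invariance under a shift.* Let $2\epsilon<t_1$. Put $y(t)=0$ on $[0,\epsilon]$, $y(t)=2(t-\epsilon)$ on $[\epsilon,2\epsilon]$, and $y(t)=t$ afterwards. Define a martingale $R$ by $R(0)=0$ and
$$dR=\frac{ay}{tv}\,dK+\frac1\varrho\Big(y'-\frac{a^2y}{tv}\Big)d\beta.$$
The integrands are bounded uniformly in $\epsilon$. Direct calculation gives
$$d\langle R,K\rangle=(ay/t)\,dt,\qquad d\langle R,B\rangle=y'\,dt,\qquad dR=dB\ \text{ for }t>2\epsilon.$$

For real $h$, let $P^h$ have density $\exp\{hR(t_1)-h^2\langle R\rangle(t_1)/2\}$. By Girsanov's theorem, $(M,x,B-hy)$ is a solution under $P^h$, with martingale $K-h\int(ay/t)\,dt$. Its law on $[0,\epsilon]$ does not depend on $h$. By Step 2, neither does the law of $(M,x)$ on $[0,t_1]$.

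Differentiating at $h=0$ gives $E\{FR(t_1)\}=0$ for every bounded functional $F$ of $(M,x)$ on $[0,t_1]$. The difference $R(t_1)-B(t_1)=R(2\epsilon)-B(2\epsilon)$ has second moment $O(\epsilon)$. Letting $\epsilon\to0$, we obtain
$$E\{B(t)\mid M(u),x(u),\,u\le t\}=0\qquad\text{for every }t>0.$$

*Step 4: identification.* By (B.2), $a(t)$ is a function of $(M(t),x(t))$ and $t$. Step 3 and (B.1) therefore show that $M$ is a martingale in the filtration of $(M,x)$, with $\langle M\rangle=I$. By the Dambis–Dubins–Schwarz theorem, $M=\omega(I)$ for a Brownian motion $\omega$.

The process $\xi(\tau)=e^{-\tau/2}\omega(e^\tau)$ is the stationary Ornstein–Uhlenbeck process. As a function of $\tau=\log I$, the process $x$ solves (4) on all of $\mathbb R$ with values in $J$. By Lemma 3.1 it equals $\chi$, and so $\log I(t)=\tau_t$. Every subsequential limit thus has the stated law. ∎

## Appendix C. Proof of Theorem 4.2

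Write $\lambda_n=\lambda(x_n,\pi_{n+1})$, $d_n=\delta_{n+1}-x_n$ and $E_n=\{\gamma/2\le x_n\le1-\gamma/2\}$. Almost surely, $E_n$ holds for all large $n$. On $E_n$, $I_n$ is of order $n$ and $E(d_n^2\mid\mathcal F_n)/I_n=\lambda_n/n$.

By (1), $\log I_{n+1}-\log I_n=d_n^2/I_n+O(n^{-2})$ on $E_n$. The conditionally centred terms have summable variances. Therefore
$$\sum_{n\le N}\lambda_n/n=\log N+O(1)\quad\text{a.s.} \tag{C.1}$$

Let $\psi$ be continuously differentiable with compact support, and write $\Phi(\psi)=\int\psi\,d\Phi$. Stein's equation $h'(z)-zh(z)=\psi(z)-\Phi(\psi)$ has a solution with $h,h',h''$ bounded (Chen et al. (2011), Lemma 2.4). For rational $\sigma_0>0$, put $F(t)=\int_0^{t/\sigma_0}h$. Then $F',F'',F'''$ and $tF'(t)$ are bounded, and
$$\sigma^2F''(t)-tF'(t)=\psi(t/\sigma_0)-\Phi(\psi)+(\sigma^2/\sigma_0^2-1)h'(t/\sigma_0). \tag{C.2}$$

The responses have exponential moments, so $Y_n=O(\log n)$ a.s. The martingale strong law with norming $\sqrt n\log n$ gives $T_n=o(\log n)$ and $\bar Y_n-\mu=o(n^{-1/2}\log n)$ a.s. From (1),
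$$T_{n+1}-T_n=\frac{d_n(Y_{n+1}-\bar Y_n)}{\sqrt{I_n}}-\frac{T_nd_n^2}{2I_n}+O(n^{-3/2}\log n).$$
Taylor's formula then gives $F(T_{n+1})-F(T_n)=D_{n+1}+O(n^{-3/2}\log^3n)$ a.s., where
$$D_{n+1}=1_{E_n}\left[\frac{F'(T_n)d_n(Y_{n+1}-\bar Y_n)}{\sqrt{I_n}}+\frac{d_n^2}{2I_n}\big\{(Y_{n+1}-\mu)^2F''(T_n)-T_nF'(T_n)\big\}\right].$$
Since $F(T_N)=o(\log N)$, we get $\sum_{n\le N}D_{n+1}=o(\log N)$. Moreover $ED_{n+1}^2=O(1/n)$ and $\sum1/(n\log^2n)<\infty$. The martingale strong law therefore gives $\sum_{n\le N}E(D_{n+1}\mid\mathcal F_n)=o(\log N)$ a.s.

The conditional mean is
$$E(D_{n+1}\mid\mathcal F_n)=-\frac{b_n(\bar Y_n-\mu)}{\sqrt n}+1_{E_n}\frac{\lambda_n}{2n}\{\sigma^2F''(T_n)-T_nF'(T_n)\},$$
where $b_n=1_{E_n}F'(T_n)(\pi_{n+1}-x_n)/\sqrt{x_n(1-x_n)}$ is bounded and free of $\theta$. By Lemma 4.1, the first term sums to $o(\log N)$ for a.e. $\theta$. One null set serves for all rational $\sigma_0$ and for a countable family of $\psi$ that is uniformly dense among continuous functions of compact support.

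Outside this null set, (C.1) and (C.2) give, a.s.,
$$\limsup_N\left|\frac1{\log N}\sum_{n\le N}\frac{\lambda_n}n\psi(T_n/\sigma_0)-\Phi(\psi)\right|\le|\sigma^2/\sigma_0^2-1|\sup|h'|.$$
Let $\sigma_0\to\sigma$. Then $\psi(\cdot/\sigma_0)\to\psi(\cdot/\sigma)$ uniformly. Also $\psi(Z_n)-\psi(T_n/\sigma)\to0$ a.s. So the measures that put mass $\lambda_n/(n\log N)$ at $Z_n$, $n\le N$, converge vaguely to $\Phi$. By (C.1) they converge weakly, which proves part (1).

Since $x_n$ approaches $J$, every limit point of $1/\lambda_n$ lies in $[\kappa_0,\kappa]$. Part (1) therefore gives the bounds of part (2) a.s., with $1\{Z_n\in C\}$ in place of its probability. These averages are uniformly bounded for $N\ge2$. Fatou's lemma and its reverse finish the proof. ∎

## Appendix D. Proof of Proposition 4.3

(1) We adapt the two-stage calculation of Proschan and Hunsberger (1995). Take rapidly increasing even integers $n_k$ with $n_{k-1}/n_k\to0$. Use a fair coin for $n_{k-1}<i\le n_k/2$. For $n_k/2<i\le n_k$, use probability $q(Z_{n_k/2})$, where $q:\mathbb R\to[\gamma,1/2]$ is continuous.

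By the central limit theorem for the two stages, $Z_{n_k}$ converges in law to $rU_1+\sqrt{1-r^2}\,U_2$ for every $\theta$. Here $U_1,U_2$ are independent standard normal variables, and
$$r^2=\frac1{8x(1-x)},\qquad x=\frac14+\frac{q(U_1)}2.$$
As $q$ ranges over $[\gamma,1/2]$, $r$ ranges monotonically over a nondegenerate interval $[r_0,r_1]\subset(0,1)$. Choose $q$ so that $r=U_1/c$ whenever $U_1/c\in[r_0,r_1]$. The limiting rejection probability is then at least
$$\int_{cr_0}^{cr_1}\phi(z)\,\bar\Phi\big(\sqrt{c^2-z^2}\big)\,dz\sim\frac{\arcsin r_1-\arcsin r_0}{2\pi}\,e^{-c^2/2}.$$
Its ratio to $\bar\Phi(c)$ tends to infinity.

(2) Let $\pi_{n+1}=1-\gamma$ if $\bar Y_n<\mu(\theta_0)$, and $\pi_{n+1}=\gamma$ otherwise. At $\theta_0$, the argument of Step 1 in Appendix B gives $p=\gamma+(1-2\gamma)1\{B<0\}$ a.e. The martingale $S_A-\int p\,dB$ has variation $\gamma(1-\gamma)t$ and is orthogonal to $B$, so it is independent of $B$. Put
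$$\Gamma=\int_0^11\{B<0\}\,dt,\qquad D=\int_0^11\{B<0\}\,dB-\Gamma B(1).$$
With $U_2$ standard normal and independent of $B$,
$$M(1)=(1-2\gamma)D+\sqrt{\gamma(1-\gamma)}\,U_2,\qquad I(1)=(1-2\gamma)^2\Gamma(1-\Gamma)+\gamma(1-\gamma).$$
Thus $Z_n$ converges in law to $\rho W+\sqrt{1-\rho^2}\,U_2$, where
$$W=\frac{D}{\sqrt{\Gamma(1-\Gamma)}},\qquad\rho^2=\frac{(1-2\gamma)^2\Gamma(1-\Gamma)}{I(1)}.$$
For $\Gamma\in[1/4,3/4]$ we have $\rho\ge\rho_0:=(1-2\gamma)/2$.

On $\{B(1)=w>0\}$, Tanaka's formula gives $D=\ell-\Gamma w$, where $\ell$ is half the occupation density of $B$ at zero. Karatzas and Shreve (1984) showed that, for $w>0$, the joint density of $(w,\ell,\Gamma)$ is
$$\frac{\ell(\ell+w)}{\pi\{\Gamma(1-\Gamma)\}^{3/2}}\exp\left\{-\frac{\ell^2}{2\Gamma}-\frac{(\ell+w)^2}{2(1-\Gamma)}\right\}.$$
If $D\ge1$ and $0<w<1/D$, then $\ell^2$ and $(\ell+w)^2$ both lie in $[D^2,D^2+8]$. Integrating over these $w$ shows that the density of $(W,\Gamma)$ is at least $C_1y\phi(y)$ at $W=y\ge3$ and $\Gamma\in[1/4,3/4]$, for a constant $C_1>0$.

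For fixed $\rho$ we have $E(U_1;\,\rho U_1+\sqrt{1-\rho^2}\,U_2>c)=\rho\phi(c)$. Since $y1\{y\ge3\}\ge y-3$, it follows that
$$\lim_nP_{\theta_0}(Z_n>c)\ge\tfrac12C_1\{\rho_0\phi(c)-3\bar\Phi(c)\}\ge\tfrac12C_1(\rho_0c-3)\bar\Phi(c).$$
This exceeds $L\bar\Phi(c)$ for large $c$. ∎
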